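\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\cof}{cof}

\title{Equivalent Markov Decision Processes and\\ Potential-Based Shaping of Transitions and Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two Markov decision processes (MDPs) are $\Pi$-equivalent if every deterministic policy earns the same average reward in both. Dai and Walter \cite{DW19} studied this relation with the transitions held fixed. We let the transitions vary and classify the equivalent MDPs. Potentials can shape transition probabilities and time as well as rewards. For an ergodic kernel with at least three actions and almost every reward, we prove that these three operations produce all equivalent MDPs if and only if no two states form a contextual bandit. With two actions and at least six states, almost every MDP admits at most one further operation, a reversal. Finally, we extend the factor-of-two law for the maximum expected hitting cost to changes of the transitions, up to an overall change of speed, and find the exact threshold of a bottleneck parameter at which no bound remains.
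\end{abstract}

\section{Introduction}

Under the average reward criterion \cite{Put94}, a policy is judged by one number. Two MDPs that agree on this number for every policy pose the same optimization problem, although they may look very different to a learner. Dai and Walter \cite{DW19} call two reward functions \emph{$\Pi$-equivalent} when this happens. They compare such rewards through the \emph{maximum expected hitting cost} (MEHC), which can replace the diameter in the regret bound of \texttt{UCRL2} \cite{JOA10}. They show that potential-based reward shaping \cite{NHR99} produces equivalent rewards and, under mild conditions, changes MEHC by a factor of at most two.

MEHC depends on both rewards and transitions, and the definition of $\Pi$-equivalence makes sense when both change. This raises a question. \emph{Which MDPs are $\Pi$-equivalent to a given one, and does the factor of two survive among them?}

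Some equivalent MDPs are easy to construct (Section~\ref{sec:shaping}). The telescoping sum behind reward shaping works equally well for the probability of entering a state, and for the duration of a step. The difficulty lies in the converse. We have only one reward function and one number per policy, and the policies are deterministic, so we cannot differentiate with respect to them. The converse is also false in two unexpected ways. A contextual bandit is equivalent to MDPs in which actions do affect the transitions, and an MDP with two actions can be equivalent to a reversal of itself. We show that, generically, these are the only exceptions outside of a few small sizes.

Our contributions are the following.
\begin{itemize}
\item For three or more actions, we identify exactly the ergodic kernels for which, at almost every reward, every equivalent MDP arises by shaping (Theorem~\ref{thm:three}). For two actions and at least six states, we show that shaping and reversal suffice for almost every MDP (Theorem~\ref{thm:two}).
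\item We show that MEHC, multiplied by the frequency of state changes, is preserved within a factor of $2/(1-2\theta)^2$, where $\theta$ counts the unavoidable intermediate states on a trip. At $\theta=1/2$ it can change without bound (Theorem~\ref{thm:mehc}).
\end{itemize}
All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Related work}

For fixed transitions, equivalence of rewards is well understood. Ng, Harada and Russell \cite{NHR99} introduced shaping. Skalse and Abate \cite{SA23} show that, in the discounted setting, two mean reward functions order all stochastic policies alike only if they differ by shaping and positive scaling. We write shaping terms as gradients, as in \cite{JHG22}. Mustafin et al.\ \cite{MPOP25} treat state-action pairs as vectors and reward shaping as a linear map on them, a view we also use.

Transformations of the transitions are classical in dynamic programming. Examples are Veinott's similarity transformation \cite{Vei69}, Schweitzer's data transformation \cite{Sch71}, the transformations of Porteus \cite{Por75}, and the reductions to discounted problems in \cite{AG13,FH19}. Our shaping operations are row operations and rescalings of the average reward linear program, in the same tradition. We claim no novelty for the fact that they preserve average rewards. Our contribution is the converse.

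The closest recent work asks what decisions or values reveal about dynamics. Value equivalence \cite{GBSS20} groups models that induce the same Bellman updates. Letcher et al.\ \cite{LFG26} recover transitions from the $Q$-values of a family of rewards. Batra \cite{Bat26} studies which discounted kernels have the same optimal actions for every reward in a class. These works use information at each state for a whole family of rewards or value functions. We use a single reward, which is unknown and may differ between the two MDPs, and a single scalar for each policy.

Two of our arguments have relatives outside of MDPs. The two-state step in Theorem~\ref{thm:three} recovers a drawing of $K_{3,3}$ from the slopes of its edges, a problem from rigidity theory \cite{BR80,Whi96}. Theorem~\ref{thm:two} resembles the fact that principal minors generically determine a matrix up to diagonal similarity and transposition \cite{Loe86,CGGR24}. That fact does not apply here, because an average reward reveals only a ratio of two determinants. We prove both steps directly.

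\section{Results}

\subsection{Markov decision process and $\Pi$-equivalence}

Fix a state space $\cS$ of size $S\ge2$ and an action space $\cA$ of size $A\ge 2$. An MDP $M=(p,r)$ consists of a transition kernel $p$ and mean rewards $r:\cS\times\cA\to[0,1]$. We write $x=(s,a)$ for a state-action pair and $s_x$ for its state. A \emph{policy} is a map $\pi:\cS\to\cA$, and $\rho(M,\pi,s)$ is its average reward, or \emph{gain}, from state $s$.

The kernel is \emph{ergodic} if every policy induces an irreducible Markov chain. This holds, for example, when all transition probabilities are positive. In that case $\pi$ has a unique stationary distribution $\mu_\pi>0$, and its gain $\rho(\pi)$ does not depend on the initial state. ``Almost every'' refers to Lebesgue measure.

\begin{defn}[$\Pi$-equivalence]
Two MDPs $M$ and $M'$ on $\cS,\cA$ are \emph{$\Pi$-equivalent} if $\rho(M,\pi,s)=\rho(M',\pi,s)$ for all policies $\pi$ and states $s$.
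\end{defn}

We will assume that $M$ is ergodic, but we assume nothing about $M'$. Primed symbols refer to $M'$.

\begin{defn}[MEHC, \cite{DW19}]
Let $h_t$ be the first time $k\ge0$ at which the process is in state $t$. The expected hitting cost and its maximum are
\[
c(s,t)\coloneqq\min_\pi\mathbb{E}^\pi_s\Big[\sum_{k<h_t}\big(1-r(s_k,a_k)\big)\Big],\qquad \kappa(M)\coloneqq\max_{s,t}c(s,t).
\]
\end{defn}

\subsection{Shaping of rewards, transitions, and time}\label{sec:shaping}

For $f\in\R^\cS$ let
\[
\nabla f(x)\coloneqq\sum_u p(u|x)f(u)-f(s_x).
\]
Reward shaping replaces $r$ by $r+\nabla\varphi$. It preserves gains because $\nabla\varphi$ has stationary mean zero under every policy. Below, $e_u$ is the indicator of state $u$ and $\one$ is the all-ones vector.

\begin{defn}[Shaping]\label{def:shaping}
An MDP $M'$ is a \emph{shaping} of an ergodic MDP $M$ if there are $\varphi,\psi\in\R^\cS$ and an invertible $S\times S$ matrix $G$ with $G\one=\one$ such that $\tau\coloneqq1+\nabla\psi$ is positive and
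\[
r'=\frac{r+\nabla\varphi}{\tau},\qquad \nabla' f=\frac{\nabla(Gf)}{\tau}\quad\text{for all } f\in\R^\cS.
\]
\end{defn}

The potential $\varphi$ shapes rewards. The matrix $G$ shapes transitions: when $\psi=0$, the second equation reads
\[
p'(u|x)=p(u|x)+\nabla\varphi_u(x),\qquad \varphi_u\coloneqq Ge_u-e_u,
\]
with one potential for each destination $u$. The potential $\psi$ shapes time. It gives a step the duration $1+\nabla\psi$, and dividing by this duration converts back to unit steps.

\begin{lem}[Shaping preserves gains]\label{lem:shaping}
A shaping $M'$ of an ergodic MDP $M$ is ergodic and $\Pi$-equivalent to $M$, and $\mu'_\pi(s)=\mu_\pi(s)\,\tau(s,\pi(s))$.
\end{lem}

As a small example, put three states on a path $1$--$2$--$3$, and let every action move to each neighbor with positive probability. Take $\varphi=\psi=0$ and $Gf=(f_1,\,f_2,\,f_2+\epsilon(f_3-f_2))$. This multiplies the probabilities of all moves between $2$ and $3$ by $\epsilon$, and puts the remaining mass on self-loops. No gain changes. Yet if the rewards are below one, MEHC grows like $1/\epsilon$.

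\subsection{Signature of an MDP}

To recognize shapings we need a complete invariant. Fix a \emph{reference policy} $\pi_0$, with gain $\rho_0$ and stationary distribution $\mu$. We call $(s,\pi_0(s))$ a \emph{base pair} and every other pair a \emph{switch}. For a set $X$ of switches at distinct states, let $\pi_X$ be the policy that plays $X$ and otherwise follows $\pi_0$. Write $\mu_X$ for its stationary distribution and $\delta(X)\coloneqq\rho(\pi_X)-\rho_0$.

\begin{defn}[Signature]
The \emph{signature} of an ergodic MDP is $(\rho_0,d,T)$, where for each switch $x$,
\[
d_x\coloneqq\delta(\{x\}),\qquad T(x,s_x)\coloneqq1,\qquad T(x,t)\coloneqq1-\frac{\mu_{\{x\}}(t)}{\mu(t)}\quad(t\ne s_x).
\]
\end{defn}

Thus $T(x,t)$ is the fraction by which switching to $x$ lowers the long-run frequency of the base pair at $t$. It depends only on the kernel. Let $T_X\coloneqq(T(x,s_y))_{x,y\in X}$ and $d_X\coloneqq(d_x)_{x\in X}$.

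\begin{lem}[The signature is a complete invariant of shaping]\label{lem:signature}
For ergodic MDPs the following hold.
\begin{enumerate}
\item[(a)] Each $T_X$ is invertible, and $\delta(X)=\one^\top T_X^{-1}d_X$.
\item[(b)] $M'$ is a shaping of $M$ if and only if they have the same signature.
\item[(c)] Let $B$ list the transitions and rewards of the base pairs. On MDPs with positive transitions and rewards in $(0,1)$, the map $M\mapsto(B,d,T)$ is a diffeomorphism onto an open set, the entries $T(x,s_x)=1$ being omitted.
\item[(d)] Every $M$ has a shaping with the same rewards and positive transitions.
\end{enumerate}
\end{lem}

Part (a) is a form of the standard perturbation formula for Markov chains \cite{Sch68}. By (b), shaping is an equivalence relation. By (c), we may perturb the Markov reward process of $\pi_0$ in any way that keeps its gain, and the rest of the shaped MDP is then forced. A typical shaping class therefore has dimension $S^2-1$, of which reward shaping accounts for $S-1$.

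The gains obviously determine $\rho_0$ and $d$. What remains is whether they determine $T$.

\subsection{Three or more actions}

Sometimes they do not. Let $M$ alternate deterministically between two states, with rewards in $[0,\frac12]$. A policy that picks the rewards $f$ and $g$ has gain $(f+g)/2$. In $M'$, let the action with reward $f$ leave the first state with probability $\frac1{2+f}$ and pay $\frac{f(4+f)}{2(2+f)}$ per step. Let the action with reward $g$ leave the second state with probability $\frac1{2-g}$ and pay $\frac{g(4-g)}{2(2-g)}$ per step. Dividing the expected reward of a round trip by its expected duration gives
\[
\frac{f(4+f)+g(4-g)}{2(4+f-g)}=\frac{f+g}{2}.
\]
So the two MDPs are equivalent, with any number of actions. Actions affect the state frequencies only in $M'$, so the signatures differ. The next definition isolates what makes this possible.

\begin{defn}[Bandit pair]
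Two distinct states $s,t$ of an ergodic kernel form a \emph{bandit pair} if $p(\cdot|s,a)$ and $p(\cdot|t,a)$ do not depend on $a$, and $\mu_\pi(s)/\mu_\pi(t)$ does not depend on $\pi$.
\end{defn}

\begin{thm}[Equivalence is shaping]\label{thm:three}
Let $A\ge3$ and let $p$ be an ergodic kernel.
\begin{enumerate}
\item[(a)] If $p$ has no bandit pair, then for almost every $r$, the MDPs that are $\Pi$-equivalent to $(p,r)$ are exactly its shapings.
\item[(b)] If $p$ has a bandit pair, then for almost every $r$, some MDP is $\Pi$-equivalent to $(p,r)$ and is not a shaping of it.
\end{enumerate}
\end{thm}

Some rewards must be excluded in (a), since a constant reward makes all kernels equivalent.

The idea is that a gain is the reward of a loop divided by its duration. Fix the actions outside two states $s,t$. The trip from $s$ to $t$ depends only on the action at $s$, and the return trip only on the action at $t$. Each gain is then the slope of a segment in the (duration, reward) plane, joining a point for the first action to a point for the second. With three actions, nine slopes generically fix the six points up to translation and scaling, unless none of the actions affects the duration of its trip. In that case one free parameter remains. We eliminate it with a third state, unless $s,t$ is a bandit pair. See Appendix~\ref{sec:proof-three}.

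\subsection{Two actions and reversal}

When $A=2$, each state has one switch, so $T$ is a square matrix. If all $d_s\ne0$, put $L\coloneqq\operatorname{diag}(d)^{-1}T$. Lemma~\ref{lem:signature}(a) becomes
\begin{equation}\label{eq:magnitude}
\delta(X)=\one^\top L_X^{-1}\one,
\end{equation}
where $L_X$ is a principal submatrix. Transposing $L$ changes none of these numbers. We define the \emph{reversal} of the signature accordingly, as $(\rho_0,d,T^*)$ with $T^*(s,t)\coloneqq d_sT(t,s)/d_t$.

\begin{thm}[Equivalence with two actions]\label{thm:two}
Let $A=2$. For almost every MDP $M$ the following hold.
\begin{enumerate}
\item[(a)] If $S\ge6$, an MDP is $\Pi$-equivalent to $M$ if and only if it is ergodic and has the signature of $M$ or its reversal. The equivalent MDPs thus form at most two shaping classes.
\item[(b)] The equivalent MDPs form finitely many shaping classes if $S=5$, and a continuum of them if $S\le4$.
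\end{enumerate}
For each $S$, there is a nonempty open set of MDPs whose reversed signature differs from their own and is the signature of an MDP.
\end{thm}

Here two states no longer carry enough information. We show that five states determine their entries of $L$ up to finitely many choices. Overlapping sets of five then force each $2\times2$ block of $L'$ to be an algebraic function of the corresponding block of $L$. A functional equation on three states leaves only the identity and transposition. See Appendix~\ref{sec:proof-two}.

\subsection{Maximum expected hitting cost of equivalent MDPs}

Slowing all transitions by a common factor preserves the gains and inflates MEHC. To remove this effect, we multiply MEHC by the \emph{mobility} of a policy,
\[
m_\pi(M)\coloneqq\sum_s\mu_\pi(s)\big(1-p(s|s,\pi(s))\big),
\]
which is the long-run fraction of steps that change the state. The path in Section~\ref{sec:shaping} shows a second effect: the two sides of a bottleneck can be slowed separately. We measure bottlenecks by
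\[
\theta\coloneqq\max_{s\ne t}\sum_{u\notin\{s,t\}}\min_\pi\Pr\nolimits_s^\pi(h_u<h_t).
\]
The policy in the minimum may depend on $u$, so $\theta$ is small when any one intermediate state can be avoided. For example, take a deterministic MDP whose graph remains strongly connected after deleting any one state, such as a grid. If each action slips to a uniformly random state with probability $\epsilon>0$, then the MDP is ergodic and $\theta\le S^2\epsilon$.

\begin{thm}[MEHC under $\Pi$-equivalence]\label{thm:mehc}
Let $M=(p,r)$ be ergodic with $\theta<\frac12$. For every shaping $M'$ of $M$ and every policy $\pi$,
\[
\frac{(1-2\theta)^2}{2}\,m_\pi(M)\kappa(M)\;\le\;m_\pi(M')\kappa(M')\;\le\;\frac{2}{(1-2\theta)^2}\,m_\pi(M)\kappa(M).
\]
If $S,A\ge3$, then for almost every $r$ this holds for every $M'$ that is $\Pi$-equivalent to $M$. The factor of two is attained by an MDP with $\theta=0$. There is an MDP with $\theta=\frac12$ over whose shapings $m_\pi(M')\kappa(M')$ is unbounded.
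\end{thm}

The proof rests on the fact that $\kappa(M)$ is the largest span of a potential $f$ with $r+\nabla f\le1$. Shaping rewards or time translates the set of such potentials, which costs a factor of two. Shaping transitions distorts the set by $G$. Since transition probabilities are nonnegative, column $u$ of $G$ is subharmonic away from $u$. When $\theta$ is small, this forces $G$ to act almost as a scalar, modulo constants.

\section{Discussion}

The results can be read as a statement about what long-run performance reveals. Under Theorem~\ref{thm:three}(a), the gains of a single generic reward determine the MDP up to shaping. Together with the Markov reward process of one policy, they determine every transition probability and mean reward, through equation~\eqref{eq:row} below. Agreement on one generic reward also extends to all rewards: for any real-valued $\tilde r$, the kernel $p'$ with rewards $\tilde r/\tau$ has the same gains as $p$ with rewards $\tilde r$.

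They also limit what a designer can achieve by rebuilding an environment while keeping the value of every policy. Suppose $\theta$ is small and some policy is nearly always moving. Then Theorem~\ref{thm:mehc} shows that changing the dynamics cannot lower MEHC by much more than the factor of two that already limits reward shaping. In the presence of a bottleneck, the saving can be arbitrarily large. These are statements about MEHC and the upper bounds that use it; we make no claim about optimal regret.

Several cases are left open. We do not treat kernels that are communicating but not ergodic. For two actions we classify almost every MDP, without describing the exceptional kernels, and for $S=5$ we do not determine the number of classes. We also assume exact equality of gains, and it would be useful to know how stable the classification is.

\appendix
\section{Detailed proofs}\label{sec:proofs}

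To \emph{average} a function $g$ of state-action pairs under $\pi$ is to form $\sum_s\mu_\pi(s)g(s,\pi(s))$. We use two facts about ergodic kernels throughout. Every $\nabla f$ averages to zero. If $\nabla f$ vanishes on all the pairs of some policy, then $f$ is constant.

\subsection{Proof of Lemma~\ref{lem:shaping}}

\begin{proof}
Put $\nu(s)=\mu_\pi(s)\tau(s,\pi(s))$. This is a positive probability vector, because $\tau$ is positive and averages to one. For each $f$, the sum $\sum_s\nu(s)\nabla'f(s,\pi(s))$ is the average of $\nabla(Gf)$, which is zero. So $\nu$ is stationary for $\pi$ in $M'$, and every state is recurrent.

If $\nabla'f$ vanishes on the pairs of $\pi$, then $Gf$ is constant, and so is $f$. Hence there is only one recurrent class. The gain in $M'$ is the average of $\tau r'=r+\nabla\varphi$, which is $\rho(\pi)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signature}}

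\begin{proof}
Write $\hat t=(t,\pi_0(t))$, $U=\{\nabla f:f\in\R^\cS\}$ and $V=\R1+U$. Let $H_t(u)$ be the expected time to hit $t$ from $u$ under $\pi_0$, and put $\sigma_t\coloneqq1+\nabla H_t$. This function vanishes at every base pair other than $\hat t$, and it is at least one at every pair with state $t$. Averaging under $\pi_0$ gives $\sigma_t(\hat t)=1/\mu(t)$. The $\sigma_t$ are therefore linearly independent. Since $\dim V\le S$, they form a basis of $V$, and
\begin{equation}\label{eq:basis}
g=\sum_t\mu(t)g(\hat t)\,\sigma_t\qquad(g\in V).
\end{equation}
A combination $\sum_t c_t\sigma_t$ lies in $U$ exactly when $\sum_t c_t=0$, and in $1+U$ exactly when $\sum_t c_t=1$. In particular, $\sigma_t$ is the only element of $1+U$ that vanishes at all base pairs other than $\hat t$.

Let $h$ solve the Poisson equation of $\pi_0$, so that $b\coloneqq r-\rho_0+\nabla h$ vanishes at all base pairs. Let $s(X)$ be the set of states of $X$. Averaging $\sigma_t$ and $b$ under $\pi_X$ gives
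\begin{equation}\label{eq:average}
\sum_{x\in X}\mu_X(s_x)\sigma_t(x)+1\{t\notin s(X)\}\frac{\mu_X(t)}{\mu(t)}=1,\qquad \sum_{x\in X}\mu_X(s_x)b(x)=\delta(X).
\end{equation}
For $X=\{x\}$ we get $\mu_X(s_x)=1/\sigma_{s_x}(x)$, and hence
\begin{equation}\label{eq:Td}
T(x,t)=\frac{\sigma_t(x)}{\sigma_{s_x}(x)},\qquad d_x=\frac{b(x)}{\sigma_{s_x}(x)}.
\end{equation}

(a) Suppose $T_Xc=0$, where $c$ is indexed by $s(X)$. Then $g=\sum_{t\in s(X)}c_t\sigma_t$ vanishes on all pairs of $\pi_X$. Averaging gives $\sum_t c_t=0$, so $g=\nabla f$ for some $f$, and $f$ must be constant. Thus $g=0$ and $c=0$. With $w_x=\mu_X(s_x)\sigma_{s_x}(x)$, equation~\eqref{eq:average} gives $w^\top T_X=\one^\top$ and $\delta(X)=w^\top d_X$.

(b) A shaping has the same signature by Lemma~\ref{lem:shaping}. Conversely, suppose the signatures agree, and define $\tau(x)=\sigma_{s_x}(x)/\sigma'_{s_x}(x)>0$ for every pair. Then $\sigma_t=\tau\sigma'_t$ and $b=\tau b'$. This follows from \eqref{eq:Td} at switches, and is immediate at base pairs.

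So multiplication by $\tau$ maps $U'$ onto $U$, and $1+U'$ onto $1+U$. The second fact gives $\tau=1+\nabla\psi$. The maps $\nabla$ and $\nabla'$ identify $\R^\cS/\R\one$ with $U$ and $U'$, so the first fact gives an automorphism of $\R^\cS/\R\one$. Lift it to a matrix $G$ with $G\one=\one$. Then $G$ is invertible and $\tau\nabla'f=\nabla(Gf)$. Finally,
\[
\tau r'\in\tau(b'+\rho_0+U')=b+\rho_0\tau+U=r+U.
\]

(c) Let $R(x)=(p(\cdot|x)-e_{s_x},\,1,\,r(x))\in\R^{S+2}$. Its first $S+1$ coordinates belong to $V$, and so does $r-b$. By \eqref{eq:basis} and \eqref{eq:Td}, each switch satisfies
\begin{equation}\label{eq:row}
R(x)=\sigma_{s_x}(x)\Big[\sum_tT(x,t)\mu(t)R(\hat t)+(0,0,d_x)\Big].
\end{equation}
The factor in front is fixed by the requirement that coordinate $S+1$ equal one. So $(B,d,T)$ determines $M$, and both directions are given by rational maps.

For a triple near one in the image, the same recipe yields an MDP with positive transitions and rewards in $(0,1)$. In this MDP, $\sigma_t(x)=\langle R(x),(H_t,1,0)\rangle$ and $b(x)=\langle R(x),(h,-\rho_0,1)\rangle$. These two linear forms take the values $T(x,t)$ and $d_x$ on the bracket in \eqref{eq:row}. By \eqref{eq:Td}, the MDP has the prescribed $d$ and $T$. So the image is open.

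(d) Let $\bar H_u(s)=\max_\pi\mathbb{E}_s^\pi[h_u]$. The Bellman equation gives $\nabla\bar H_u(x)\le-1$ whenever $s_x\ne u$. The matrix $C(t,u)=-\nabla\bar H_u(\hat t)$ therefore has positive off-diagonal entries, and $\mu^\top C=0$. By the Perron--Frobenius theorem, applied to $C$ plus a large multiple of the identity, $Cc=0$ for some $c>0$. Thus $\sum_uc_u\bar H_u$ is constant. For small $\epsilon>0$,
\[
p'(u|x)\coloneqq1\{u=s_x\}-\epsilon c_u\nabla\bar H_u(x)
\]
is a positive kernel. Take $Ge_u=-\epsilon c_u\bar H_u+k\one$, with the constant $k$ chosen so that $G\one=\one$. Then $\nabla'f=\nabla(Gf)$. If $Gf=0$, then $\nabla'f=0$, so $f$ is constant and $f=Gf=0$. Hence $G$ is invertible, and $(p',r)$ is a shaping.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}\label{sec:proof-three}

\begin{proof}
Let $\Q(p)$ be the countable field generated by the transition probabilities. For almost every $r$, the rewards lie in $(0,1)$ and are algebraically independent over $\Q(p)$. Fix such an $r$.

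For any reference policy, the $d_x$ are linear forms in $r$ with coefficients in $\Q(p)$. The reward of a switch $x$ appears in $d_x$ and in no other of these forms. So the $d_x$ are algebraically independent over $\Q(p)$, while the entries of $T$ lie in $\Q(p)$. We refer to this as \emph{genericity}.

\paragraph{Step 1: bandit pairs in terms of $T$.}
We claim that $s,t$ is a bandit pair if and only if
\begin{equation}\label{eq:bandit}
\begin{aligned}
T(x,u)&=0&&\text{for all switches $x$ at $s$ or $t$ and all $u\ne s_x$,}\\
T(z,s)&=T(z,t)&&\text{for all switches $z$ at other states.}
\end{aligned}
\end{equation}
A bandit pair satisfies \eqref{eq:bandit} by the definition of $T$. Conversely, the first line and \eqref{eq:row} show that the transitions at $s$ and $t$ do not depend on the action. To compare $\mu_X(s)$ with $\mu_X(t)$, we may therefore assume that $X$ has no switch at $s$ or $t$. The second line and \eqref{eq:average} then give $\mu_X(s)/\mu(s)=\mu_X(t)/\mu(t)$.

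\paragraph{Step 2: proof of (b).}
Let $s,t$ be a bandit pair. For small $\lambda\ne0$, change $T$ only in the entries
\begin{equation}\label{eq:exotic}
T'(x,t)=\frac{\lambda d_x}{1+\lambda d_x},\qquad T'(y,s)=\frac{-\lambda d_y}{1-\lambda d_y},
\end{equation}
where $x$ ranges over the switches at $s$ and $y$ over those at $t$. By Lemma~\ref{lem:signature}(b)--(d), $(\rho_0,d,T')$ is the signature of an ergodic MDP $M'$, and $M'$ is not a shaping of $M$.

If $X$ lacks a switch at $s$ or at $t$, then $T'_X=T_X$. Otherwise, let $x,y\in X$ be these switches, and let $\zeta$ solve $T_X\zeta=d_X$. By \eqref{eq:bandit}, $\zeta_x=d_x$ and $\zeta_y=d_y$. Replace these two coordinates by $d_x-\lambda d_xd_y$ and $d_y+\lambda d_xd_y$ to obtain $\zeta'$. Substitution verifies rows $x$ and $y$ of $T'_X\zeta'=d_X$. The other rows depend on the two coordinates only through their sum, which is unchanged. Hence $\delta'(X)=\one^\top\zeta'=\delta(X)$, and $M'$ is $\Pi$-equivalent to $M$.

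\paragraph{Step 3: equivalent MDPs are ergodic.}
From now on, let $M'$ be any MDP that is $\Pi$-equivalent to $M$. Suppose a policy has a recurrent class $C\ne\cS$ in $M'$. Changing its action at a state outside $C$ does not change its gain from $C$. With this policy as the reference, some $d_x$ would be zero, contrary to genericity. So $M'$ is ergodic, and for each reference policy it has a signature $(\rho_0,d,T')$.

\paragraph{Step 4: two states.}
Fix any reference policy and states $s\ne t$. Call them \emph{coupled} if, in $M$, $T(x,t)\ne0$ for some switch $x$ at $s$, or $T(y,s)\ne0$ for some switch $y$ at $t$. We prove the following.
\begin{enumerate}
\item[(i)] If $s,t$ are coupled, then $T'(x,t)=T(x,t)$ and $T'(y,s)=T(y,s)$ for all switches $x$ at $s$ and $y$ at $t$.
\item[(ii)] Otherwise \eqref{eq:exotic} holds for some real $\lambda=\lambda_{st}$, and $\lambda_{ts}=-\lambda_{st}$.
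\end{enumerate}
Put $\xi_x=1/(1-T(x,t))>0$ and $\eta_y=1/(1-T(y,s))>0$. Lemma~\ref{lem:signature}(a) gives $\xi_x+\eta_y\ne1$ and
\begin{equation}\label{eq:pair}
\delta_{xy}\coloneqq\delta(\{x,y\})=\frac{d_x\xi_x+d_y\eta_y}{\xi_x+\eta_y-1}.
\end{equation}
Equivalently, $(\delta_{xy}-d_x)\xi_x+(\delta_{xy}-d_y)\eta_y=\delta_{xy}$. The same linear equation holds for $\xi',\eta'$. Subtracting the two and using \eqref{eq:pair},
\begin{equation}\label{eq:homogeneous}
\alpha_{xy}(\xi'_x-\xi_x)+\beta_{xy}(\eta'_y-\eta_y)=0,
\end{equation}
where
\[
\alpha_{xy}=\eta_yd_y-(\eta_y-1)d_x,\qquad\beta_{xy}=\xi_xd_x-(\xi_x-1)d_y.
\]
If $s,t$ are not coupled, then $\xi=\eta=1$. Equation~\eqref{eq:homogeneous} says that $(\xi'_x-1)/d_x=-(\eta'_y-1)/d_y$ for all $x,y$. Calling the common value $\lambda$ proves (ii).

If they are coupled, we may assume by symmetry that $\xi_x\ne1$ for some $x$. All $\alpha$ and $\beta$ are nonzero by genericity. So either all the differences in \eqref{eq:homogeneous} vanish, or none does. Suppose none does. Since $A\ge3$, we can pick another switch $\bar x$ at $s$ and two switches $y,\bar y$ at $t$. Eliminating the differences gives
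\[
\alpha_{xy}\,\alpha_{\bar x\bar y}\,\beta_{x\bar y}\,\beta_{\bar xy}=\alpha_{x\bar y}\,\alpha_{\bar xy}\,\beta_{xy}\,\beta_{\bar x\bar y}.
\]
By genericity, this is an identity between products of linear forms in $d_x,d_{\bar x},d_y,d_{\bar y}$. The form $\beta_{xy}$ involves both $d_x$ and $d_y$, so the only factor on the left that can be proportional to it is $\alpha_{xy}$. But the determinant of these two forms is $\pm(\xi_x+\eta_y-1)\ne0$. This contradicts unique factorization and proves (i).

\paragraph{Step 5: changing the reference policy.}
Let $s,t,u$ be distinct, let $x$ be a switch at $s$, and let $z$ be a switch at $u$. Mark by a tilde the quantities whose reference policy is $\pi_{\{z\}}$. The uniqueness property of $\sigma_t$ gives
\[
\tilde\sigma_t=\frac{\sigma_t-T(z,t)\sigma_u}{1-T(z,t)},
\]
and likewise for $\tilde\sigma_s$. From \eqref{eq:Td}, and from \eqref{eq:pair} with $\tilde d_x=\delta_{xz}-d_z$, we obtain
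\begin{equation}\label{eq:pivot}
\begin{aligned}
\tilde T(x,t)&=\frac{T(x,t)-T(x,u)T(z,t)}{1-T(x,u)T(z,s)}\cdot\frac{1-T(z,s)}{1-T(z,t)},\\
\tilde d_x&=\frac{\big(d_x-d_zT(x,u)\big)\big(1-T(z,s)\big)}{1-T(x,u)T(z,s)}.
\end{aligned}
\end{equation}
The same formulas hold in $M'$.

\paragraph{Step 6: three states.}
Suppose $T'\ne T$. By Step 4, there are uncoupled states $s,t$ with $\lambda=\lambda_{st}\ne0$. We show that they satisfy \eqref{eq:bandit}. The entries between $s$ and $t$ vanish already, so fix a third state $u$. Let $x,y,z$ range over the switches at $s,t,u$ respectively. We need $T(x,u)=T(y,u)=0$ and $T(z,s)=T(z,t)$.

\emph{Case 1: $u$ is coupled to neither $s$ nor $t$.} All these entries are zero.

\emph{Case 2: $u$ is coupled to exactly one of them, say $s$.} We show that this cannot occur. Put $\nu=\lambda_{tu}$, and change the reference to $\pi_{\{y\}}$. In $M$, the state $t$ is coupled to neither $s$ nor $u$, so by \eqref{eq:pivot} the entries between $s$ and $u$ do not change. These two states remain coupled. Applying (i) at both references gives $\tilde T'(x,u)=T(x,u)=T'(x,u)$.

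Substitute this and (ii) into \eqref{eq:pivot} for $M'$. After clearing denominators,
\[
T(x,u)(1+\lambda d_x-\lambda d_y)=T(x,u)(1+\lambda d_x)(1+\nu d_y)-\lambda\nu d_xd_y.
\]
Cancelling $d_y$ gives the first equation below. The second follows by exchanging $s$ and $u$, which replaces $(\lambda,\nu)$ by $(-\nu,-\lambda)$:
\[
(\lambda+\nu)\frac{T(x,u)}{1-T(x,u)}=\lambda\nu d_x,\qquad-(\lambda+\nu)\frac{T(z,s)}{1-T(z,s)}=\lambda\nu d_z.
\]
If $\nu=0$, then all $T(x,u)$ and $T(z,s)$ vanish, although $s,u$ are coupled. If $\nu\ne0$, dividing the equations gives $d_x/d_z\in\Q(p)$, contrary to genericity.

\emph{Case 3: $u$ is coupled to both.} By (i), $T'$ and $T$ agree between $u$ and $\{s,t\}$. Fix $z$, and change the reference to $\pi_{\{z\}}$. By \eqref{eq:pivot}, $\tilde T'(x,t)-\tilde T(x,t)$ is a nonzero multiple of $T'(x,t)\ne0$. Step 4 then shows that $s,t$ are uncoupled at the new reference, with a parameter $\tilde\lambda\ne0$. By \eqref{eq:pivot}, being uncoupled means that
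\begin{equation}\label{eq:products}
T(x,u)T(z,t)=0,\qquad T(y,u)T(z,s)=0\qquad\text{for all }x,y.
\end{equation}
From (ii) we have $1/\tilde\lambda=\tilde d_x/\tilde T'(x,t)-\tilde d_x$. Using \eqref{eq:pivot} and \eqref{eq:products}, this becomes
\begin{equation}\label{eq:lambda}
\frac1{\tilde\lambda}=\big(d_x-d_zT(x,u)\big)\left[\big(1-T(z,t)\big)\Big(1+\frac1{\lambda d_x}\Big)-\frac{1-T(z,s)}{1-T(x,u)T(z,s)}\right].
\end{equation}

Suppose $T(z,t)\ne0$. Then all $T(x,u)$ vanish by \eqref{eq:products}, and \eqref{eq:lambda} reads
\[
\frac1{\tilde\lambda}=\frac{1-T(z,t)}{\lambda}+d_x\big(T(z,s)-T(z,t)\big).
\]
Two switches at $s$ have different values of $d_x$, so $T(z,s)=T(z,t)\ne0$. By \eqref{eq:products}, all $T(y,u)$ vanish too. The case $T(z,s)\ne0$ is symmetric.

Suppose finally that $T(z,s)=T(z,t)=0$. Then \eqref{eq:lambda} reads $\lambda/\tilde\lambda=1-d_zT(x,u)/d_x$. So $T(x,u)/d_x$ is the same for all switches at $s$. There are at least two of them, and genericity forces $T(x,u)=0$. By symmetry, $T(y,u)=0$.

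We have shown that $T'\ne T$ implies the existence of a bandit pair. If there is none, then $T'=T$, and Lemma~\ref{lem:signature}(b) shows that $M'$ is a shaping of $M$. Together with Lemma~\ref{lem:shaping}, this proves (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}\label{sec:proof-two}

\begin{proof}
Almost every $M$ has positive transitions, rewards in $(0,1)$, and $d_s\ne0$ at every reference policy. By Lemma~\ref{lem:signature}(c), we may also assume that the entries of $L$ are algebraically independent over $\Q$.

Step 3 above did not use $A\ge3$, so any equivalent $M'$ is ergodic. Its matrix $L'$ has invertible principal submatrices and gives the same numbers \eqref{eq:magnitude} as $L$. In particular, the diagonals agree. Conversely, an ergodic MDP with the same $\rho_0$ and the same numbers \eqref{eq:magnitude} is equivalent to $M$.

\paragraph{Step 1: five states.}
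We claim that, for $5\times5$ matrices, the map $L\mapsto(\delta(X))_X$ has generic rank $25$. The singletons determine the diagonal. So it suffices to show rank $20$ on matrices $L=I-K$, where $K$ has zero diagonal.

For small $K$, the number $\delta(X)=\sum_{n\ge0}\one^\top K_X^n\one$ is the total weight of the walks inside $X$. By inclusion--exclusion, the weight $W_X$ of the walks with vertex set exactly $X$ is a linear combination of the $\delta(Y)$. Split $K=\Sigma+\Omega$ into its symmetric and antisymmetric parts. The lowest-order term of $W_{\{s,t\}}$ is $2\Sigma_{st}$. That of $W_{\{s,t,u\}}$ is a quadratic form in $\Sigma$ plus $2q_{stu}$, where
\[
q_{stu}=\Omega_{st}\Omega_{tu}+\Omega_{tu}\Omega_{us}+\Omega_{us}\Omega_{st}.
\]
If the Jacobian determinant of these twenty lowest-order terms is a nonzero polynomial, it is the lowest-order term of the Jacobian determinant of the twenty $W_X$. So it is enough to show that the ten forms $q_{stu}$ have an invertible Jacobian at one $\Omega$.

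Index the states modulo $5$, and take $\Omega_{i,i+1}=1$ and $\Omega_{i,i+2}=0$. Perturb these entries by $a_i$ and $b_i$ respectively. The first-order changes are
\[
\mathrm{d}q_{i,i+1,i+3}=b_{i+1}+b_{i+3},\qquad \mathrm{d}q_{i,i+1,i+2}=a_i+a_{i+1}-2b_i.
\]
Since $5$ is odd, their vanishing forces $b=0$ and then $a=0$. This proves the claim.

Consequently, each entry of a $5\times5$ matrix of indeterminates is algebraic over the field generated by its $\delta(X)$. It satisfies a polynomial equation whose coefficients are rational polynomials in the $\delta(X)$, with a leading coefficient that is not identically zero as a function of the matrix.

Let $Y$ be a set of five states. Evaluate this equation at $L_Y$ and at $L'_Y$. The coefficients agree, and the leading one is nonzero because the entries of $L$ are algebraically independent. Hence there are only finitely many possible $L'_Y$. Moreover, the entries of each of $L_Y$ and $L'_Y$ are algebraic over the field generated by the other. For $S\ge5$, it follows that the entries of $L'$ are algebraically independent as well.

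\paragraph{Step 2: six states.}
Let $S\ge6$. A number that is algebraic over an algebraically independent set is algebraic over a unique minimal subset of it. The entry $L'_{st}$ is algebraic over the entries of $L_Y$ for every five-element set $Y\supseteq\{s,t\}$, and these sets intersect in $\{s,t\}$. So $L'_{st}$ is algebraic over $\Q(L_{ss},L_{tt},L_{st},L_{ts})$.

\paragraph{Step 3: a specialization on three states.}
Restrict both matrices to three states, called $1,2,3$. A bar denotes algebraic closure in $\mathbb{C}$. Let $k=\overline{\Q(L_{11},L_{22},L_{33})}$, and write $\cof L=\one^\top\operatorname{adj}(L)\one$. Equality of $\delta(\{1,2,3\})$ gives
\begin{equation}\label{eq:cof}
\det L\,\cof L'=\det L'\,\cof L.
\end{equation}
Let $\Gamma_{ij}\subset\mathbb{C}^4$ be the smallest variety defined over $k$ that contains $(L_{ij},L_{ji},L'_{ij},L'_{ji})$. By Step 2, it is an irreducible surface. As $k$ is algebraically closed, $\Gamma_{12}\times\Gamma_{13}\times\Gamma_{23}$ is irreducible of dimension six. Our point in this product has transcendence degree six over $k$, so it is generic. Thus \eqref{eq:cof} holds on the whole product, and we may move one of the three blocks while keeping the other two.

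Put $v=1/\delta(\{1,2\})$, $N=L-v\one\one^\top$ and $N'=L'-v\one\one^\top$. For a square matrix $C$ of any size,
\begin{equation}\label{eq:rankone}
\det(C-v\one\one^\top)=\det C-v\cof C.
\end{equation}
Therefore
\begin{equation}\label{eq:block}
N_{12}N_{21}=N_{11}N_{22}=N'_{12}N'_{21}\ne0.
\end{equation}
Put $\omega=N_{12}/N_{11}$ and $\alpha=L_{31}$. The numbers $v,\omega$ generate the same field over $k$ as $L_{12},L_{21}$. So $v,\omega,\alpha,L_{13},L_{23}$ are algebraically independent over $k$.

Now replace $L_{32}$ by
\[
\beta\coloneqq v+\omega(\alpha-v).
\]
More precisely, extend the isomorphism $k(L_{23},L_{32})\to k(L_{23},\beta)$ to the algebraic closures, and apply it to $(L_{23},L_{32},L'_{23},L'_{32})$. This gives another generic point of $\Gamma_{23}$. We keep the names $L,L',N,N'$ for the modified matrices. They still satisfy \eqref{eq:cof}, which by \eqref{eq:rankone} can be written as $\det N\cof L'=\det N'\cof L$.

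The columns $n_1,n_2,n_3$ of $N$ now satisfy $n_2=\omega n_1$. So $\det N=0$ and
\[
\cof L=\cof N=(\omega-1)\det[\one,n_1,n_3].
\]
The last determinant is nonzero, since it is affine in $L_{13}$ with coefficient $\alpha-L_{21}\ne0$. Hence $\det N'=0$. By \eqref{eq:block}, eliminating the first column of $N'$ gives
\[
N_{11}\det N'=-(N_{11}N'_{32}-N'_{12}N'_{31})(N_{11}N'_{23}-N'_{21}N'_{13}).
\]
Transposing $L'$ preserves all our hypotheses and exchanges the two factors. So we may assume that the first factor vanishes. With $\alpha'=L'_{31}$, $\beta'=L'_{32}$ and $\omega'=N'_{12}/N_{11}\ne0$, this says
\begin{equation}\label{eq:line}
\beta'-v=\omega'(\alpha'-v),
\end{equation}
where $\omega'\in\overline{k(v,\omega)}$, $\alpha'\in\overline{k(L_{13},\alpha)}$ and $\beta'\in\overline{k(L_{23},\beta)}$.

\paragraph{Step 4: solving the functional equation.}
Let $P=\partial\alpha'/\partial\alpha\in\overline{k(L_{13},\alpha)}$ and $Q=\partial\beta'/\partial\beta\in\overline{k(L_{23},\beta)}$. Apply to \eqref{eq:line} the derivation in $\alpha$ that holds $v,\omega,L_{13},L_{23}$ fixed. It gives $\omega Q=\omega'P$, that is,
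\[
Q\,(\beta-v)(\alpha'-v)=P\,(\alpha-v)(\beta'-v).
\]
The number $v$ is transcendental over $\overline{k(\alpha,\beta,L_{13},L_{23})}$, which contains every other symbol in this equation. So the equation is an identity of polynomials in $v$, and $P=Q$.

Suppose $P=Q=0$. Then $\alpha'\in\overline{k(L_{13})}$ and $\beta'\in\overline{k(L_{23})}$. By \eqref{eq:line}, we also have $\alpha'\in\overline{k(v,\omega,L_{23})}$. Thus $\alpha'\in k$. But $\alpha'$ is an off-diagonal entry of the original $L'$, whose entries are algebraically independent. This is a contradiction.

So $P=Q\ne0$, and the two quadratics have the same roots. As $\alpha\ne\beta$, we get $\alpha'=\alpha$ and $\beta'=\beta$. The second equality holds at a generic point of $\Gamma_{23}$, hence on all of $\Gamma_{23}$. So the original matrices satisfy $L'_{31}=L_{31}$ and $L'_{32}=L_{32}$. The analogues of \eqref{eq:block} for $\{1,3\}$ and $\{2,3\}$ then give $L'_{13}=L_{13}$ and $L'_{23}=L_{23}$.

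Allowing for the transposition in Step 3, we have shown the following. Any two principal $2\times2$ blocks of $L$ that share a state are either both copied or both transposed in $L'$. No such block is symmetric, and any two are joined by a chain of overlapping blocks. Therefore $L'=L$ or $L'=L^\top$, which proves (a).

\paragraph{Step 5: the remaining claims.}
Finiteness for $S=5$ was shown in Step 1. For $2\le S\le4$ we have $2^S-1<S^2$. The rational map $L\mapsto(\delta(X))_{X\ne\emptyset}$ has locally constant rank at almost every $L$, so its fiber contains a curve through $L$. By Lemma~\ref{lem:signature}(b) and (c), nearby points of this curve are realized by MDPs with the same $B$ that lie in distinct shaping classes.

Finally, take an MDP with uniform transitions, rewards in $(0,1)$, and all $d_s\ne0$. It has $T=T^*=I$. Reversal is continuous there, so Lemma~\ref{lem:signature}(c) realizes the reversed signature of every nearby MDP. The nearby MDPs with $T\ne T^*$ form a nonempty open set.
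\end{proof}

\subsection{Proof of Theorem~\ref{thm:mehc}}

\begin{proof}
Write $\spn f=\max f-\min f$ and $\mathcal F=\{f:\nabla f\le1-r\}$.

\paragraph{Step 1: MEHC as a span.}
We claim that $\kappa(M)=\max_{f\in\mathcal F}\spn f$. For $f\in\mathcal F$, optional stopping at $h_t$ gives $f(t)-f(s)\le c(s,t)$. Conversely, $f=-c(\cdot,t)$ lies in $\mathcal F$. This follows from the Bellman equation at states other than $t$, and from $\nabla f\le0$ at $t$. The span of this $f$ is $\max_sc(s,t)$.

By Definition~\ref{def:shaping}, $f\in\mathcal F'$ if and only if $Gf+\varphi-\psi\in\mathcal F$. Both sets contain zero. So for $f\in\mathcal F'$, the vector $Gf$ is a difference of two elements of $\mathcal F$, and the same holds for $G^{-1}$ with the sets exchanged. Hence
\begin{equation}\label{eq:two}
\spn(Gf)\le2\kappa(M)\quad(f\in\mathcal F'),\qquad\spn(G^{-1}f)\le2\kappa(M')\quad(f\in\mathcal F).
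\end{equation}

\paragraph{Step 2: the columns of $G$.}
Let $g_u=Ge_u$, $\Lambda_u=\spn g_u>0$ and $\Lambda=\max_u\Lambda_u$. If $s_x\ne u$, then $\nabla g_u(x)=\tau(x)p'(u|x)\ge0$. So under any policy in $M$, the process $g_u(s_k)$ is a submartingale until $u$ is hit. In particular, $g_u$ is largest at $u$. For distinct $s,t,u$, stopping at the first visit to $\{t,u\}$ gives
\[
g_u(s)-g_u(t)\le\Lambda_u\min_\pi\Pr\nolimits_s^\pi(h_u<h_t).
\]
Thus, for all $s\ne t$,
\begin{equation}\label{eq:offdiag}
\sum_{u\notin\{s,t\}}\frac{(g_u(s)-g_u(t))^+}{\Lambda_u}\le\theta.
\end{equation}
Put $a(u,s)=g_u(u)-g_u(s)$ for $s\ne u$. Taking $t$ in \eqref{eq:offdiag} to be a minimizer of $g_u$ shows that
\begin{equation}\label{eq:a}
(1-\theta)\Lambda_u\le a(u,s)\le\Lambda_u.
\end{equation}
For any $f$ and $s\ne t$,
\begin{equation}\label{eq:Gf}
(Gf)(s)-(Gf)(t)=f(s)a(s,t)-f(t)a(t,s)+\sum_{u\notin\{s,t\}}f(u)\big(g_u(s)-g_u(t)\big).
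\end{equation}
With $f=\one$, this gives $a(s,t)\ge a(t,s)-\theta\Lambda$. Choosing $t$ with $\Lambda_t=\Lambda$ and using \eqref{eq:a}, we get
\begin{equation}\label{eq:Lambda}
\Lambda_s\ge(1-2\theta)\Lambda\qquad\text{for all }s.
\end{equation}

\paragraph{Step 3: distortion of spans.}
We claim that
\begin{equation}\label{eq:distortion}
(1-2\theta)^2\Lambda\spn f\le\spn(Gf)\le(1+\theta)\Lambda\spn f.
\end{equation}
Adding a constant to $f$ changes none of these terms. For the upper bound, take $\min f=0$ and apply \eqref{eq:offdiag} and \eqref{eq:a} to \eqref{eq:Gf}.

For the lower bound, let $f$ be nonconstant. By the intermediate value theorem, we can add a constant so that $u\mapsto\Lambda_uf(u)$ has maximum $Z>0$ and minimum $-Z$. Let these be attained at $s$ and $t$. By \eqref{eq:a}, the first two terms of \eqref{eq:Gf} total at least $2Z(1-\theta)$. By \eqref{eq:offdiag}, applied to both $(s,t)$ and $(t,s)$, the remaining sum is at least $-2Z\theta$. So $\spn(Gf)\ge2Z(1-2\theta)$. On the other hand, \eqref{eq:Lambda} gives $\spn f\le2Z/((1-2\theta)\Lambda)$. This proves \eqref{eq:distortion}.

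Combining \eqref{eq:distortion} with \eqref{eq:two},
\begin{equation}\label{eq:kappa}
\frac{\kappa(M)}{2(1+\theta)\Lambda}\le\kappa(M')\le\frac{2\kappa(M)}{(1-2\theta)^2\Lambda}.
\end{equation}

\paragraph{Step 4: mobility.}
By Lemma~\ref{lem:shaping},
\[
m_\pi(M')=-\sum_s\mu_\pi(s)\nabla g_s(s,\pi(s))=\sum_{s\ne t}\mu_\pi(s)\,p(t|s,\pi(s))\,a(s,t).
\]
So \eqref{eq:a} and \eqref{eq:Lambda} give
\[
(1-\theta)(1-2\theta)\Lambda\,m_\pi(M)\le m_\pi(M')\le\Lambda\,m_\pi(M).
\]
Multiplying by \eqref{eq:kappa} and using $(1-\theta)/(1+\theta)\ge1-2\theta$ proves the stated inequality.

\paragraph{Step 5: all equivalent MDPs.}
Let $S\ge3$, and suppose that the transitions at some state $s$ do not depend on the action. Let $\nu$ be the law of the first state visited after leaving $s$. Some $t\ne s$ has $\nu(t)\le\frac12$, and then $\theta\ge\sum_{u\notin\{s,t\}}\nu(u)\ge\frac12$. So $\theta<\frac12$ rules out bandit pairs, and Theorem~\ref{thm:three}(a) applies when $A\ge3$.

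\paragraph{Step 6: sharpness.}
Let two states alternate deterministically, with rewards $0$ and $1$. Then $\theta=0$ and $m_\pi=\kappa=1$. Reward shaping turns both rewards into $\frac12$, which halves $\kappa$.

Next, take three states and set all rewards to $\frac12$. In $M_\epsilon$, let every pair draw the next state from $(\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon)$. All these MDPs have the same signature, so they are shapings of one another. The MDP $M_{1/3}$ has $\theta=\frac12$. For $\epsilon\le\frac13$, we have $m_\pi(M_\epsilon)\ge\frac12$ and $\kappa(M_\epsilon)\ge\frac1{2\epsilon}$. Their product is unbounded as $\epsilon\to0$.
\end{proof}

\end{document}
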